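\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bk}{\mathbf k}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Cost of fast controls for the Kawahara equation]{The exact exponential cost of fast controls for the linear Kawahara equation with two flat outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

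\begin{abstract}
We consider the linear Kawahara equation on $(-1,0)$, with three homogeneous conditions at the right endpoint and two controls at the left one. We prove that the cost of null controllability in time $T$ is $\exp((K_*+o(1))T^{-1/4})$ as $T\to0$, where $K_*\approx0.567$ is determined by an explicit equation involving the golden ratio. The flatness construction of Capistrano-Filho and da Silva multiplies both flat outputs by one Gevrey cut-off. We show that its best possible constant is $K_0\approx0.728$, so that it is exponentially far from optimal for every choice of cut-off. The constant $K_*$ is reached by coupling the two flat outputs through Pad\'e approximants of a root of the dispersion relation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and literature review}
The Kawahara equation \cite{Ka} adds a fifth-order dispersive term to the Korteweg--de Vries (KdV) equation. It describes, for instance, long capillary-gravity waves when the Bond number is close to $1/3$. We study its linear version with two boundary controls:
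\begin{equation}\label{sys}
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}=0,&(x,t)\in(-1,0)\times(0,T),\\
u(0,t)=u_x(0,t)=u_{xx}(0,t)=0,&t\in(0,T),\\
u(-1,t)=h_1(t),\quad u_x(-1,t)=h_2(t),&t\in(0,T),\\
u(x,0)=u_0(x),&x\in(-1,0).
\end{cases}
\end{equation}
Put $P=\partial_x+\partial_x^3-\partial_x^5$, and let $D$ be the space of functions in $H^5(-1,0)$ satisfying the five homogeneous boundary conditions. With domain $D$, the operator $-P$ generates a contraction semigroup on $L^2(-1,0)$ \cite{ACD}. For $h=(h_1,h_2)\in L^2(0,T)^2$, solutions are taken in the usual sense of boundary control systems \cite[Chapter 10]{TW}, recalled in Lemma \ref{laplace}. Functions are complex valued. Since the system is real, restricting to real data would not change the exponents below.

Glass and Guerrero \cite{GG} proved null controllability with two such controls by a Carleman estimate. Capistrano-Filho and da Silva \cite{CS} gave a constructive proof, with Gevrey controls, by the flatness approach. Neither proof determines how large the controls have to be. This is measured by the cost
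\[
\mathcal C(T)=\sup_{\|u_0\|_{L^2}\le1}\inf\big\{\|h\|_{L^2(0,T)}:\ u(\cdot,T)=0\big\}.
\]
We address two questions.

\medskip
\noindent\textbf{Problem $\mathcal A$: Optimal cost.} \emph{What is the exact exponential rate at which $\mathcal C(T)$ grows as $T\to0$?}

\medskip
\noindent\textbf{Problem $\mathcal B$: Limits of the cut-off construction.} \emph{Can the construction of \cite{CS} reach this rate if its cut-off function is chosen as well as possible? Can a single control reach it?}
\medskip

For the heat equation on an interval of length $L$ controlled at one end, the first question was settled only recently. The cost is $\exp((\kappa_\star L^2+o(1))/T)$ with $\kappa_\star=\Gamma(1/4)^4/(8\pi^3)$. The upper bound is due to Dard\'e and Ervedoza \cite{DE} and the lower bound to Lissy \cite{Li26}; see also Glass \cite{Gl26}. This is the result closest to ours. For dispersive equations, bounds with the correct power of $T$ were obtained for several scalar-input models by Lissy \cite{Li14}; see \cite{NX} for KdV with a Neumann control. The related problems of vanishing viscosity and vanishing dispersion have received sharp answers in \cite{KL,Lo}, again with one input.

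We know of no earlier determination of the constant for a system such as \eqref{sys}, whose two inputs act at the same endpoint and cannot be separated by a symmetry.

\subsection{Flatness approach and main results}
The flatness approach \cite{MRR,MRRR} parametrizes solutions by a few functions of time. For \eqref{sys} these flat outputs are $\partial_x^3u(0,t)$ and $\partial_x^4u(0,t)$. We write $G^s$ for the Gevrey class of functions with $\sup|f^{(n)}|\le C^{n+1}n!^s$ for some $C$ and all $n$.

\begin{definition}[Cut-off controls]
A \emph{cut-off for time $T$} is a function $\phi\in G^s(\R)$, for some $s\in(1,5)$, which equals $1$ on a neighbourhood of $(-\infty,0]$ and $0$ on $[T,\infty)$. Given $u_0$, multiply both flat outputs of the uncontrolled solution by $\phi$. By the proof of \cite[Theorem 1.1]{CS}, the products are the flat outputs of a solution of \eqref{sys} which is smooth for $t>0$, agrees with the uncontrolled one for small $t$, and vanishes at time $T$. We call its control $h_\phi[u_0]$, and we set
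\[
\mathcal C_{\rm cut}(T)=\inf_\phi\ \sup_{\|u_0\|_{L^2}\le1}\|h_\phi[u_0]\|_{L^2(0,T)} .
\]
\end{definition}

To state the results, let
\[
\vartheta=\frac{\cos(3\pi/10)}{\cos(\pi/10)}=\frac{\sqrt5-1}2,\qquad
J(a)=\int_a^1\frac{x\,dx}{[(1-x^2)(x-a)]^{2/5}}\quad(-1<a<1),
\]
and
\[
K(a)=\frac{\sqrt{1-a^2}}{\sqrt2\,J(a)^{5/4}}\quad(0\le a<1).
\]
The function $J$ is continuous, and it is positive on $[0,1)$. Its limit at $-1$ is $\int_{-1}^1x(1-x)^{-2/5}(1+x)^{-4/5}dx<0$. Hence the equation
\begin{equation}\label{astar}
J(-a)=\vartheta J(a)
\end{equation}
has a smallest root $a_*$ in $(0,1)$. We put $K_*=K(a_*)$ and $K_0=K(0)$. Our first result solves Problem $\mathcal A$.

\begin{theorem}[Optimal cost]\label{main1}
We have
\[
\lim_{T\to0^+}T^{1/4}\log\mathcal C(T)=K_* .
\]
More precisely, let $\varepsilon>0$, $s>1$, and let $v_1\in D$ be any eigenfunction of $P$. For all sufficiently small $T$:
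\begin{enumerate}
\item[(i)] every $u_0\in L^2(-1,0)$ is steered to zero by a control $h\in G^s(\R)^2$ supported in $[0,T]$, linear in $u_0$, with $\|h\|_{L^\infty}\le\exp((K_*+\varepsilon)T^{-1/4})\|u_0\|_{L^2}$;
\item[(ii)] every $h\in L^2(0,T)^2$ steering $v_1$ to zero satisfies $\|h\|_{L^2}\ge\exp((K_*-\varepsilon)T^{-1/4})$.
\end{enumerate}
\end{theorem}

The second result answers both parts of Problem $\mathcal B$ in the negative. For a unit vector $\be\in\R^2$, let $\mathcal C_{\be}(T)\in[0,\infty]$ be the cost when only controls $h(t)=h_0(t)\be$ are allowed. This covers the cases $h_1=0$ and $h_2=0$.

\begin{theorem}\label{main2}
We have $K_0>K_*$ and
\[
\lim_{T\to0^+}T^{1/4}\log\mathcal C_{\rm cut}(T)=K_0 .
\]
Moreover, $\liminf_{T\to0^+}T^{1/4}\log\mathcal C_{\be}(T)\ge(1+\vartheta)^{5/4}K_0$ for every $\be$.
\end{theorem}

Numerically, $a_*\approx0.264$, $K_*\approx0.567$, $K_0\approx0.728$ and $(1+\vartheta)^{5/4}K_0\approx1.328$. These values are not used in the proofs.

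\subsection{Further comments and outline}
A signal of large frequency $\tau$ entering at $x=-1$ excites two spatial modes, which decay at the rates $\cos(\pi/10)|\tau|^{1/5}$ and $\cos(3\pi/10)|\tau|^{1/5}$. One combination of the flat outputs is therefore more expensive to produce than the others. In frequency variables it has the form $\alpha+\mu\beta$, where $\mu$ is a root of the dispersion relation.

A common cut-off pays the higher price for both outputs. To do better, $-\alpha/\beta$ must approximate $\mu$. But $\alpha$ and $\beta$ are entire, whereas $\mu$ has a branch cut. This conflict leads to an extremal problem on a double cover of the frequency plane, which we solve explicitly.

\begin{remark}
We add three comments on sources and scope.
\begin{itemize}
\item[i.] The constant $K_0$ comes from a scalar multiplier problem and is the analogue of the constant $\kappa_\star$ of \cite{DE,Li26}. The main novelty is the two-input constant $K_*$. It rests on Proposition \ref{extremal} and Lemmas \ref{pade} and \ref{glue}.
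\item[ii.] Several ideas are borrowed. Building a multiplier by rounding a measure is classical \cite{Ko} and was used in control in \cite{Gl10}. The orthogonality behind Lemma \ref{pade} is that of multipoint Pad\'e approximants to Markov functions \cite{GL}. Formula \eqref{U0} is modelled on the Buyarov--Rakhmanov representation of equilibrium measures \cite{BR}. Contour representations like the one in Proposition \ref{smooth} are familiar from \cite{FP}. For the standard facts on subharmonic and entire functions we refer to \cite{HK,Ra,Le}.
\item[iii.] We treat only the linear system \eqref{sys}; the signs of its lower-order terms are used in Lemma \ref{root}. We do not determine the subexponential factor in the cost. For one control we claim only a lower bound.
\end{itemize}
\end{remark}

Section \ref{sec2} constructs the controls and proves the upper bounds. Section \ref{sec3} proves the lower bounds and the inequality $K_0>K_*$.

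\section{Controllability result}\label{sec2}
We begin with a normalization. Set
\[
\gamma=-\min_{\xi>0}(\xi^5-\xi^3-\xi)>1,\qquad q(\xi)=\xi^5-\xi^3-\xi+\gamma,\qquad\cP=P+\gamma,
\]
so that $\cP e^{-\xi x}=q(\xi)e^{-\xi x}$. Multiplying $u$ and $h$ by $e^{-\gamma t}$ turns the equation into $u_t+\cP u=0$. This preserves the cut-off construction and changes norms by a factor of at most $e^{\gamma T}$. From now on we work with the new equation, and with $T\le1$.

Let $\cA$ be $\cP$ with domain $D$, and let $S(t)=e^{-t\cA}$. The spectrum of $\cA$ consists of eigenvalues lying in $\{\re\zeta\ge\gamma\}$, and the resolvent is bounded on $\{\re\zeta\le1\}$.

Powers are principal, $\jb w=(1+|w|^2)^{1/2}$, and $y_\pm=\max(\pm y,0)$. Constants $C,c>0$ do not depend on $T$, $u_0$ or $h$, unless a subscript says so.

\subsection{Flatness property}
We record the flat outputs of a function $v$ as $\mathcal Yv=(v^{(4)}(0),-v'''(0))$. For $\bk=(\alpha,\beta)\in\C^2$ and $\zeta\in\C$, put
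\[
E(x,\zeta)\bk=\frac1{2\pi i}\oint\frac{(\alpha+\beta\xi)e^{-\xi x}}{q(\xi)-\zeta}\,d\xi ,
\]
where the contour surrounds all the poles. Expanding at $\xi=\infty$, we see that $v=E(\cdot,\zeta)\bk$ is the unique solution of
\begin{equation}\label{cauchy}
\cP v=\zeta v,\qquad v(0)=v'(0)=v''(0)=0,\qquad\mathcal Yv=\bk .
\end{equation}
Define a $2\times2$ matrix by $M(\zeta)\bk=(v(-1),v'(-1))$. The functions $\partial_x^jE$ and $M$ are entire in $\zeta$, real for real $\zeta$, and $O(e^{C|\zeta|^{1/5}})$. The eigenvalues of $\cA$ are the zeros of $\det M$.

\begin{lemma}\label{root}
There is a holomorphic function $\mu$ on $\C\setminus(-\infty,0]$, real on $(0,\infty)$, with $q(\mu(\zeta))=\zeta$ and $\mu(\zeta)=\zeta^{1/5}+O(1)$. For some $\varepsilon_0\in(0,1/4)$, the function $m(w)=\mu(w^2)$ extends holomorphically from $\{\re w>0\}$ to $\{\re w>-2\varepsilon_0\jb w\}$. It satisfies $|m(w)|\le C\jb w^{2/5}$ there, and
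\begin{equation}\label{imm}
c\,y\jb y^{-3/5}\le\im m(iy)\le C\,y\jb y^{-3/5}\qquad(y>0).
\end{equation}
\end{lemma}

\begin{proof}
For $0<\omega<\pi/5$, the quantity
\[
\im q(\rho e^{i\omega})=\rho(\rho^4\sin5\omega-\rho^2\sin3\omega-\sin\omega)
\]
has exactly one positive zero $\rho(\omega)$, and is positive beyond it. As $\omega\to\pi/5$ we have $\rho(\omega)\to\infty$. As $\omega\to0$, $\rho(\omega)$ tends to the positive critical point $\xi_c$ of $q$, where $q(\xi_c)=0$ and $q''(\xi_c)>0$.

Thus $q$ maps $\mathcal D=\{\rho e^{i\omega}:0<\omega<\pi/5,\ \rho>\rho(\omega)\}$ properly onto the upper half-plane. Its degree is one, since for large $\tau>0$ only one root of $q=i\tau$ has argument in $(0,\pi/5)$. It sends $[\xi_c,\infty)$ onto $[0,\infty)$, and the curve $\rho=\rho(\omega)$ onto $(-\infty,0)$. Let $\mu$ be the inverse map, extended by reflection across $(0,\infty)$.

The critical points of $q$ are real or purely imaginary, so $\xi_c$ is the only one in $\overline{\mathcal D}$. Also, $\sqrt q$ is a local coordinate at $\xi_c$. Hence $m$ continues across the imaginary axis, with $m'(0)>0$ and $\im m(iy)>0$ for $y>0$. For large $|w|$, inversion of $q^{1/5}$ at infinity expresses $m$ as a convergent Laurent series in $w^{2/5}$, with $m(w)=w^{2/5}+O(1)$. This continues $m$ to large $w$ with $|\arg w|<3\pi/4$, and the assertions follow.
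\end{proof}

For $\re\zeta\ge0$ and $\bk=(\alpha,\beta)$, set
\[
R_\zeta\bk=\alpha+\mu(\zeta)\beta,\qquad r(\zeta)=\re\zeta^{1/5},\qquad r_1(\zeta)=|\zeta|^{1/5}\cos\frac{2\pi-|\arg\zeta|}5 .
\]
Then $0\le r_1\le\vartheta r$, and $r_1=\vartheta r$ on the imaginary axis.

\begin{lemma}\label{Mest}
For $\re\zeta\ge0$,
\begin{equation}\label{Mup}
|M(\zeta)\bk|\le C\big(e^{r(\zeta)}|R_\zeta\bk|+e^{\vartheta r(\zeta)}|\bk|\big).
\end{equation}
If $\rho_0$ is large and $\Sigma=\{|\zeta|\ge\rho_0,\ \pi/10\le|\arg\zeta|\le\pi/2\}$, then for $\zeta\in\Sigma\cup i\R$,
\begin{equation}\label{Mlow}
e^{r(\zeta)}|R_\zeta\bk|+e^{r_1(\zeta)}|\bk|\le C\jb\zeta|M(\zeta)\bk| .
\end{equation}
\end{lemma}

\begin{proof}
Since $M$ is real and is invertible on $i\R$, we may assume that $|\zeta|$ is large and $\im\zeta\ge0$. The roots of $q=\zeta$ are $\mu_j=e^{-2\pi ij/5}\zeta^{1/5}+O(1)$, $0\le j\le4$, with $\mu_0=\mu(\zeta)$. By residues,
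\begin{equation}\label{Mres}
M(\zeta)\bk=\sum_{j=0}^4X_j\,(1,-\mu_j),\qquad X_j=\frac{e^{\mu_j}(\alpha+\beta\mu_j)}{q'(\mu_j)} .
\end{equation}
Here $|q'(\mu_j)|\asymp|\zeta|^{4/5}$, $\re\mu_0=r+O(1)$, $\re\mu_1=r_1+O(1)$, and $\re\mu_j\le r_1+O(1)$ for $j\ge2$. This gives \eqref{Mup}.

In $\Sigma$ we have the stronger bound $\re\mu_j\le r_1-c|\zeta|^{1/5}$ for $j\ge2$. Each $\alpha+\beta\mu_j$ is a combination of $\alpha+\beta\mu_0$ and $\alpha+\beta\mu_1$ with bounded coefficients. Hence $|X_j|=o(1)(|X_0|+|X_1|)$ for $j\ge2$. Since $|\mu_0-\mu_1|\asymp|\zeta|^{1/5}$, solving \eqref{Mres} for $X_0,X_1$ gives $|X_0|+|X_1|\le C|M\bk|$. This implies \eqref{Mlow}.
\end{proof}

The map $(\alpha,\beta)\mapsto(R_\zeta\bk,\beta)$ has determinant one. Therefore \eqref{Mlow} yields
\begin{equation}\label{det}
|\det M(\zeta)|\ge c\jb\zeta^{-2}e^{(1+\vartheta)r(\zeta)}\qquad(\zeta\in i\R).
\end{equation}
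In particular $\det M$ is a nonconstant entire function of order less than one, so $\cA$ does have eigenvalues.

\subsection{Smoothing property}
Let $\Upsilon$ be the boundary of $\{\re\eta>1\}\setminus\Sigma$, oriented from $\infty e^{-i\pi/10}$ to $\infty e^{i\pi/10}$. It consists of a bounded part and two rays, and the spectrum of $\cA$ lies to its right. We now write the uncontrolled solution as a superposition of modes in which the expensive combination of the flat outputs is exponentially small.

\begin{proposition}\label{smooth}
For $u_0\in L^2(-1,0)$ there is a continuous function $\bc:\Upsilon\to\C^2$, linear in $u_0$, such that
\begin{gather}
S(t)u_0=\frac1{2\pi i}\int_\Upsilon e^{-\eta t}E(\cdot,\eta)\bc(\eta)\,d\eta\qquad(t>0),\label{rep}\\
|\bc(\eta)|+e^{(1-\vartheta)r(\eta)}|R_\eta\bc(\eta)|\le C|\eta|\,\|u_0\|_{L^2}.\label{cest}
\end{gather}
\end{proposition}

\begin{proof}
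Assume $\|u_0\|_{L^2}=1$. By variation of constants,
\[
(\cA-\eta)^{-1}u_0=E(\cdot,\eta)\bk_0(\eta)+v(\cdot,\eta),\qquad v(x,\eta)=\int_x^0E(x-y,\eta)(1,0)\,u_0(y)\,dy,
\]
where $\bk_0$ is fixed by the two conditions at $x=-1$. Let $I(\xi)=\int_{-1}^0e^{\xi y}u_0(y)\,dy$, so that $|I(\xi)|\le\max(1,e^{-\re\xi})$. For $\eta\in\Sigma$, say with $\im\eta>0$, these two conditions read
\[
M\bk_0+\sum_{j=0}^4\frac{e^{\mu_j}I(\mu_j)}{q'(\mu_j)}(1,-\mu_j)=0 .
\]
Define $\bk_1=(\alpha_1,\beta_1)$ by $\alpha_1+\beta_1\mu_j=-I(\mu_j)$ for $j=0,1$. Then $|\bk_1|\le C$, and by \eqref{Mres}
\[
M(\bk_0-\bk_1)=-\sum_{j=2}^4\frac{e^{\mu_j}(\alpha_1+\beta_1\mu_j+I(\mu_j))}{q'(\mu_j)}(1,-\mu_j)=O(e^{r_1}).
\]
Now \eqref{Mlow} gives $|\bk_0|\le C|\eta|$ and $|R_\eta\bk_0+I(\mu(\eta))|\le C|\eta|e^{r_1-r}$ in $\Sigma$. Hence $\bc=\bk_0+(I(\mu(\eta)),0)$ satisfies \eqref{cest}; on the bounded part of $\Upsilon$ this follows from compactness.

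We have also shown that the resolvent is $O(e^{C|\eta|^{1/5}})$ in $\Sigma$. Fix $t>0$. The function $e^{-\eta t}(\cA-\eta)^{-1}$ is bounded on $\Upsilon$ and on the line $\re\eta=1$. By the Phragm\'en--Lindel\"of principle it is bounded between them. For $u_0\in D(\cA^2)$ we may therefore move the contour to $\Upsilon$ in the Laplace inversion formula
\[
S(t)u_0=\frac1{2\pi i}\int_{\re\eta=1}e^{-\eta t}\eta^{-2}(\cA-\eta)^{-1}\cA^2u_0\,d\eta .
\]
On $\Upsilon$ we have
\[
\eta^{-2}(\cA-\eta)^{-1}\cA^2u_0-E\bc=\eta^{-1}u_0+\eta^{-2}\cA u_0+v-I(\mu(\eta))\,E\,(1,0).
\]
The right side is holomorphic and $O(e^{C|\eta|^{1/5}})$ in $\{\re\eta\ge1\}$, so it contributes nothing. This proves \eqref{rep} on $D(\cA^2)$. The general case follows by density and \eqref{cest}.
\end{proof}

\subsection{An extremal subharmonic function}
In the rest of the paper $(a,\kappa)$ is one of the two pairs
\[
(a_*,\vartheta)\qquad\text{or}\qquad(0,1).
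\]
In both cases $J(-a)=\kappa J(a)$. We use the variable $w=\sqrt\zeta$ and the polynomial
\[
b(z)=(1-e^{i\pi/4}z)(1-e^{-i\pi/4}z)=1-\sqrt2z+z^2,\qquad b(z)b(-z)=1+z^4 .
\]

\begin{proposition}\label{extremal}
There are numbers $0<t_+\le t_-$ and a continuous subharmonic function $U=U_a$ on $\C$ with the following properties, where
\[
\Lambda_\pm=\{w:|\arg w|=\pi/4,\ |w|^2\ge t_\pm\},\qquad\Omega=\C\setminus\big(\Lambda_+\cup(-\Lambda_-)\big).
\]
\begin{enumerate}
\item[(a)] $U$ is harmonic in $\Omega$, and $|U(w)-(\re w^2)_-|\le C|w|^{2/5}$ on $\C$.
\item[(b)] For $|\arg w|\le\pi/4$,
\[
U(w)\le K(a)-r(w^2),\qquad U(-w)\le K(a)-\kappa r(w^2).
\]
Equality holds for $w\in\Lambda_+$ and $w\in\Lambda_-$, respectively.
\item[(c)] $0\le U(-w)-U(w)\le(1-\kappa)\re w^{2/5}$ for $\re w\ge0$.
\item[(d)] There are positive measures $\sigma,\nu$ on $[t_+,\infty)$, with $\int t^{-2}d\sigma+\int t^{-1/2}d\nu<\infty$ and with $\nu=0$ if $a=0$, such that
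\[
U(w)+\tfrac12\re w^2=\int\log\Big|1+\frac{w^4}{t^2}\Big|\,d\sigma(t)+\int\log\Big|b\Big(\frac w{\sqrt t}\Big)\Big|\,d\nu(t).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a conformal map.} On $X=\C\setminus((-\infty,-1]\cup[1,\infty))$ let
\[
\Psi(x)=\frac{x-a}{(1-x^2)^{1/4}},\qquad\text{so that}\qquad\Psi'(x)=\frac{2-ax-x^2}{2(1-x^2)^{5/4}} .
\]
From the upper half-plane, $\arg\Psi$ has the boundary values $3\pi/4$, $\pi$, $0$, $\pi/4$ on $(-\infty,-1)$, $(-1,a)$, $(a,1)$, $(1,\infty)$. The function $\Psi$ is infinite at $\pm1$ and $\infty$, and $\Psi'$ has one zero on each of the two unbounded intervals. Thus $\Psi$ is the Schwarz--Christoffel map of the upper half-plane onto the upper half-plane with two infinite radial slits removed. By reflection, it maps $X$ conformally onto a domain $\Omega^0$ of the stated form, with parameters
\[
t^0_\pm=\min_{x>1}\frac{(x\mp a)^2}{\sqrt{x^2-1}},\qquad t_+^0\le t_-^0 .
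\]

For $w=\Psi(x)$ put $N=\sqrt{1-x^2}$ and $\cN(w)=\re N$. Set $\cN=0$ on the slits. Then $\cN$ is continuous, nonnegative, and harmonic in $\Omega^0$. It is therefore subharmonic in $\C$. We claim that
\begin{equation}\label{Nest}
|\cN(w)-\cN(0)-(\re w^2)_-|\le C\min(1,|w|).
\end{equation}
Since $\cN$ is harmonic near $0$, it suffices to show that $\cN-(\re w^2)_-$ is bounded. For $|x|\ge2$, the function $N+w^2=(1+a^2-2ax)/N$ is bounded and $\re N\ge0$, which gives the bound. For $|x|\le2$, $N$ is bounded and $\re w^2\ge-C$, because $w^2=(1\mp a)^2/N+O(|N|)$ near $x=\pm1$. This proves \eqref{Nest}.

\emph{Step 2: averaging over dilations.} Define
\begin{equation}\label{U0}
U^0(w)=\frac85\int_0^1[\cN(\lambda w)-\cN(0)]\,\lambda^{-7/5}d\lambda .
\end{equation}
This function is continuous and subharmonic. It is harmonic in the star-shaped domain $\Omega^0$. Since $\frac85\int_0^1\lambda^{3/5}d\lambda=1$, \eqref{Nest} gives $U^0(w)=(\re w^2)_-+O(|w|^{2/5})$.

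For $|\arg w|\le\pi/4$, the integrals
\[
\mathcal H_\pm(w)=\frac85\int_0^\infty[\cN(\pm\lambda w)-\cN(0)]\,\lambda^{-7/5}d\lambda
\]
converge by \eqref{Nest}. They are continuous, harmonic inside the sector, invariant under conjugation, and homogeneous of degree $2/5$. Hence $\mathcal H_\pm(w)=\mathcal H_\pm(1)\re w^{2/5}$. Integrating by parts and substituting $\lambda=\Psi(x)$, we find
\[
\mathcal H_+(1)=4\int_0^\infty\lambda^{-2/5}d\cN(\lambda)=-4\int_a^1\Psi(x)^{-2/5}\frac{x\,dx}{\sqrt{1-x^2}}=-4J(a).
\]
In the same way $\mathcal H_-(1)=-4J(-a)$. Since $\cN(0)=\sqrt{1-a^2}$,
\[
U^0(\pm w)=4\sqrt{1-a^2}-4J(\pm a)\re w^{2/5}-\frac85\int_1^\infty\cN(\pm\lambda w)\lambda^{-7/5}d\lambda .
\]
The last integral is nonnegative, and it vanishes when $\pm w$ lies on a slit. Take $\ell=(4J(a))^{-5/4}$, $U(w)=\ell\,U^0(w/\sqrt\ell)$ and $t_\pm=\ell t_\pm^0$. As $4\ell\sqrt{1-a^2}=K(a)$, we obtain (a) and (b). Note also that $U(\bar w)=U(w)$.

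\emph{Step 3: the odd part.} In $\{\re w\ge0\}$ let $g(w)=U(-w)-U(w)$ and $g_0(w)=(1-\kappa)\re w^{2/5}$. The function $g$ is $O(|w|^{2/5})$, vanishes on $i\R$, and is harmonic off $\Lambda_+$, because $\Lambda_-\subset\Lambda_+$. By (b), $g\le g_0$ on $\Lambda_+$ and $g=g_0$ on $\Lambda_-$. So $(g-g_0)_+$ is subharmonic in the half-plane and zero on its boundary. The Phragm\'en--Lindel\"of principle gives $g\le g_0$.

At a point of $\Lambda_-$, $g$ touches its harmonic majorant $g_0$, so it satisfies the super-mean inequality. Near any other point $U(-w)$ is harmonic and $-U(w)$ is superharmonic. Thus $g$ is superharmonic, and the same principle gives $g\ge0$. This proves (c).

\emph{Step 4: the representation.} Let $\sigma_+$ and $\sigma_-$ be the Riesz measures of $U$ on one ray of $\Lambda_+$ and one ray of $-\Lambda_-$, parametrized by $t=|w|^2$. By Step 3, $\nu=\sigma_+-\sigma_-\ge0$. If $a=0$ then $g=0$, so $\nu=0$. A nonnegative harmonic minorant of $g$ vanishes on $i\R$ and is $O(|w|^{2/5})$, hence is zero. By the Riesz decomposition theorem $g$ is a Green potential:
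\[
g(w)=\int\log\left|\frac{b(-w/\sqrt t)}{b(w/\sqrt t)}\right|d\nu(t).
\]
Since $g(1)<\infty$, we have $\int t^{-1/2}d\nu<\infty$.

Next, $Z(\zeta)=U(\sqrt\zeta)+U(-\sqrt\zeta)+\re\zeta$ is subharmonic in $\C$, harmonic near $0$, and equal to $|\re\zeta|+O(|\zeta|^{1/5})$. Hadamard's representation of subharmonic functions of order one gives $\int t^{-2}d\sigma_\pm<\infty$ and
\[
Z(\zeta)=\int\log|1+\zeta^2/t^2|\,d(\sigma_++\sigma_-)(t)+\re(c_0\zeta).
\]
Here $c_0=0$, because $Z(\zeta)-Z(-\zeta)=O(|\zeta|^{1/5})$. Taking half the sum and half the difference of $Z$ and $g$ gives (d), with $\sigma=\sigma_-$.
\end{proof}

\subsection{Scalar and matrix multipliers}
We first replace the two measures by sets of zeros.

\begin{lemma}\label{mult}
Let $1<s<2$ and $\varepsilon>0$. For all small $T$ there are an entire function $F$ of exponential type at most $T/2$ and a polynomial $B$, of the form
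\[
F(\zeta)=\prod_j\Big(1+\frac{\zeta^2}{t_j^2}\Big),\qquad B(w)=\prod_{j=1}^nb\Big(\frac w{\sqrt{\tau_j}}\Big)\qquad(t_j,\tau_j>0),
\]
with $B=1$ if $a=0$, such that $|F|\ge1/2$ on $\Upsilon$ and, for $\re\zeta\ge1$ and $w=\sqrt\zeta$,
\begin{gather}
|F(\zeta)|\big(e^{r(\zeta)}|B(w)|+e^{\kappa r(\zeta)}|B(-w)|\big)\le\exp\Big(\frac{K(a)+\varepsilon}{T^{1/4}}+\frac T2\re\zeta-|T^2\zeta|^{1/s}\Big),\label{FB}\\
|B(-w)|\ge1,\qquad|B(w)|\ge|2\zeta|^{-48}e^{-(1-\kappa)r(\zeta)}.\label{Blow}
\end{gather}
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. Put $T_1=T/(1+2\delta)$, $\lambda=T_1^{-1/4}$ and $U^\lambda(w)=\lambda U(\lambda^{-5/2}w)$. Choose $t_0$ with $2\int_{(t_0,\infty)}t^{-1/2}d\nu\le\delta$, and let $\nu'=\nu|_{(0,t_0]}$ and $\sigma'=\sigma+\nu-\nu'$. Since $\log|b(z)|\le2|z|$, replacing $(\sigma,\nu)$ by $(\sigma',\nu')$ increases the right side of Proposition \ref{extremal}(d) by at most $\delta|w|$.

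Let $F_1$ and $B$ be the products of the stated form whose parameters have the counting functions
\[
\big\lfloor\lambda\sigma'((0,\lambda^{-5}t])\big\rfloor\qquad\text{and}\qquad\big\lfloor\lambda\nu'((0,\lambda^{-5}t])\big\rfloor .
\]
For small $T$ the rescaled measures are supported in $[1,\infty)$.

To estimate the rounding error, let $\re\zeta\ge1$ and $f_\pm(t)=\log|b(\pm w/\sqrt t)|$ for $t\ge1$. We have $|b(\pm w/\sqrt t)|\le4|\zeta|$ and $|1+\zeta^2/t^2|\ge(\re\zeta/|\zeta|)^2\ge|\zeta|^{-2}$. Hence $|f_\pm|\le3\log|2\zeta|$. Also $e^{2f_\pm}$ is a quartic polynomial in $t^{-1/2}$, so $f_\pm$ has at most four intervals of monotonicity. Its total variation is thus at most $24\log|2\zeta|$, and it tends to $0$ at infinity.

Rounding changes the distribution functions by less than one. Integration by parts therefore gives
\begin{align*}
\log|F_1(\zeta)B(\pm w)|&\le U^\lambda(\pm w)+\tfrac12T_1\re\zeta+\delta\lambda|\lambda^{-5}\zeta|^{1/2}+72\log|2\zeta|,\\
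\log|B(-w)/B(w)|&\le U^\lambda(-w)-U^\lambda(w)+48\log|2\zeta| .
\end{align*}
In the second line we used $\nu'\le\nu$ and the positivity of the Green kernel. Since $|b(-z)|\ge1$ for $|\arg z|\le\pi/4$, Proposition \ref{extremal}(c) yields \eqref{Blow}.

Take $1<s'<s$, and numbers $\ell_j$ proportional to $j^{-s'}$ with $\sum\ell_j=1/2$. Let $\Theta(\zeta)=\prod_j\sinh(\ell_j\zeta)/(\ell_j\zeta)$. From $|\sinh z/z|\le e^{|\re z|}\min(1,1/|z|)$ we get
\[
\log|\Theta(\zeta)|\le C_0+\tfrac12|\re\zeta|-|\zeta|^{1/2}-2|\zeta|^{1/s},
\]
with $C_0$ independent of $\delta$. Set $F(\zeta)=F_1(\zeta)\Theta(\lambda^{-5}\zeta)^{\lceil\delta\lambda\rceil}$, which has the stated form. By Proposition \ref{extremal}(b), for large $\lambda$ the logarithm of the left side of \eqref{FB} is at most
\[
(K(a)+2C_0\delta)\lambda+O(\log\lambda)+\tfrac12T\re\zeta-|\lambda^{-5}\zeta|^{1/s}.
\]
This gives \eqref{FB} when first $\delta$ and then $T$ are small.

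The bound on the type follows from \eqref{FB}, \eqref{Blow} and $|F(\zeta)|\le F(|\zeta|)$. On the rays of $\Upsilon$ each factor of $F$ has modulus at least one. On the bounded part of $\Upsilon$, $F$ tends uniformly to $1$, since $\sum t_j^{-2}=O(\lambda^{-9})$.
\end{proof}

The next lemma couples the two flat outputs. Its constant must not depend on $B$, because the degree of $B$ may grow as $T\to0$.

\begin{lemma}\label{pade}
Let $B(w)=\prod_{j=1}^nb(w/\sqrt{\tau_j})$ with $\tau_j>0$. There is a real polynomial $2\times2$ matrix $Q(\zeta)$ with $\det Q(w^2)=B(w)B(-w)$, each of whose columns $(\alpha,\beta)$ satisfies
\begin{equation}\label{Qest}
|\alpha(\zeta)+\mu(\zeta)\beta(\zeta)|\le C|\zeta|^2|B(w)|,\qquad|\beta(\zeta)|\le C|\zeta|^2|B(-w)|
\end{equation}
for $\re\zeta\ge1$ and $w=\sqrt\zeta$. The constant $C$ is independent of $n$ and of the $\tau_j$.
\end{lemma}

\begin{proof}
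Put $\Pi(\zeta)=B(w)B(-w)=\prod(1+\zeta^2/\tau_j^2)$. Let $\mathcal V$ be the space of pairs $(\alpha,\beta)$ of real polynomials of degree at most $n$ such that $(\alpha+\mu\beta)/\Pi$ is holomorphic in $\C\setminus(-\infty,0]$. By conjugation symmetry this amounts to $2n$ real linear conditions, so $\dim\mathcal V\ge2$. For $(\alpha,\beta)\in\mathcal V$ the functions
\[
\widetilde R(\zeta)=\frac{\alpha+\mu\beta}{B(w)},\qquad\widetilde\beta(\zeta)=\frac\beta{B(-w)}
\]
are holomorphic in the slit plane. We will bound them in terms of $d=|\widetilde R(1)|+|\widetilde\beta(1)|$.

On $(-\infty,0)$ set
\[
d\varrho(t)=\frac{\im\mu(t+i0)}{\pi(1-t)^2}\,dt,\qquad\|p\|^2=\int\frac{p^2}\Pi\,d\varrho .
\]
By \eqref{imm}, $\varrho$ is positive and $\int(1+|t|^{-1})\,d\varrho<\infty$. For a real polynomial $p$ of degree at most $n$, the function $f_p=p(\alpha+\mu\beta)/\Pi$ is $O(|\zeta|^{1/5})$ at infinity. Cauchy's formula around the cut gives
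\begin{equation}\label{markov}
\frac{f_p(\zeta)-f_p(1)}{\zeta-1}=\int\frac{p(t)\beta(t)}{\Pi(t)}\,\frac{1-t}{\zeta-t}\,d\varrho(t).
\end{equation}
Hence $|f_p(\zeta)|\le|f_p(1)|+2|\zeta-1|\,\|p\|\,\|\beta\|$ for $\re\zeta\ge1/2$.

Write $B(-w)=p_1(\zeta)+wp_2(\zeta)$. On the cut $\Pi=p_1^2+|t|p_2^2$, so $\|p_1\|+\|p_2\|\le C$. The coefficients of $B(-w)$ are positive, so $|f_{p_i}(1)|\le|\widetilde R(1)|$. Since $\widetilde R=f_{p_1}+wf_{p_2}$, we obtain
\begin{equation}\label{Rt}
|\widetilde R(\zeta)|\le C|\zeta|^2(d+\|\beta\|)\qquad(\re\zeta\ge1/2).
\end{equation}

As a function of $w$, $\widetilde\beta$ is rational and bounded in $\{\re w\ge0\}$. On the imaginary axis $|\widetilde\beta|^2=\beta^2/\Pi$. By \eqref{imm}, the function $w(1+w)^{-3}\widetilde\beta$ therefore has norm at most $C\|\beta\|$ in the Hardy space $H^2$ of the right half-plane. Consequently
\begin{equation}\label{bt}
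|\widetilde\beta(\zeta)|\le C|\zeta|\,\|\beta\|\qquad(\re\zeta\ge1/2).
\end{equation}

Now take $p=\beta$ in \eqref{markov} and let $\zeta\to1$. Cauchy's estimates on $|\zeta-1|\le1/2$, together with \eqref{Rt} and \eqref{bt}, give
\[
\|\beta\|^2=(\widetilde\beta\widetilde R)'(1)\le Cd\,(d+\|\beta\|).
\]
Thus $\|\beta\|\le Cd$. In particular the map $(\alpha,\beta)\mapsto(\widetilde R(1),\widetilde\beta(1))$ from $\mathcal V$ to $\R^2$ is injective, hence bijective.

Let the columns of $Q$ be the preimages of $(1,0)$ and $(0,1)$. They satisfy \eqref{Qest} by \eqref{Rt} and \eqref{bt}. Finally, $\det Q=\Pi\,(\widetilde R_1\widetilde\beta_2-\widetilde R_2\widetilde\beta_1)$ is a polynomial of degree at most $2n$ divisible by $\Pi$. The quotient is constant, and its value at $\zeta=1$ is $1$.
\end{proof}

\subsection{Null controllability results}
We can now build the controls.

\begin{proof}[Proof of Theorem \ref{main1}(i)]
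We may assume $s<2$. Take $F$ and $B$ from Lemma \ref{mult} with $(a,\kappa)=(a_*,\vartheta)$, and take $Q$ from Lemma \ref{pade}. Define the row vector
\[
W(x,t)=\frac1{2\pi i}\int_{\re\zeta=1}e^{\zeta(T/2-t)}F(\zeta)E(x,\zeta)Q(\zeta)\,d\zeta .
\]
The function $FEQ$ has exponential type at most $T/2$. On the line of integration it is $O(e^{-c_T|\zeta|^{1/s}})$, as are its $x$-derivatives. So $W$ is smooth, and its entries solve the equation and the three conditions at $x=0$. By the Paley--Wiener theorem, $W$ is supported in $0\le t\le T$ and
\begin{equation}\label{What}
\int_0^Te^{\eta t}W(x,t)\,dt=e^{\eta T/2}F(\eta)E(x,\eta)Q(\eta)\qquad(\eta\in\C).
\end{equation}

The matrix $W_b(t)$ of values of $W$ and $W_x$ at $x=-1$ is given by the same integral with $M$ in place of $E$. It belongs to $G^s(\R)$. Since $|B(w)|\le|B(-w)|$, the bounds \eqref{Mup} and \eqref{Qest} give
\[
|MQ|\le C|\zeta|^3\big(e^r|B(w)|+e^{\vartheta r}|B(-w)|\big).
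\]
By \eqref{FB},
\begin{equation}\label{Wb}
\|W_b\|_{L^\infty}\le CT^{-8}\exp\big((K_*+\varepsilon)T^{-1/4}\big).
\end{equation}

Let $\bc$ be given by Proposition \ref{smooth}. For $\eta\in\Upsilon$, Cramer's rule and \eqref{Qest}, followed by \eqref{cest} and \eqref{Blow}, give
\[
|Q(\eta)^{-1}\bc(\eta)|\le C|\eta|^2\Big(\frac{|R_\eta\bc(\eta)|}{|B(\sqrt\eta)|}+\frac{|\bc(\eta)|}{|B(-\sqrt\eta)|}\Big)\le C|\eta|^{51}\|u_0\|_{L^2}.
\]
Here the exponential gain in \eqref{cest} cancels the exponential loss in \eqref{Blow}. As $|F|\ge1/2$ on $\Upsilon$, the function
\[
\psi(t)=\frac1{2\pi i}\int_\Upsilon e^{-\eta(t+T/2)}F(\eta)^{-1}Q(\eta)^{-1}\bc(\eta)\,d\eta
\]
satisfies $|\psi(t)|\le CT^{-52}\|u_0\|_{L^2}$ for $t\ge0$. Set
\[
u(\cdot,t)=S(t)u_0-\int_0^\infty W(\cdot,t-t')\psi(t')\,dt' .
\]

The integral is a smooth solution which vanishes for $t\le0$. For $t\ge T$ it equals $S(t)u_0$, by \eqref{What} and \eqref{rep}. Thus $u$ goes from $u_0$ to $0$ in time $T$. Its control $h(t)=-\int_0^\infty W_b(t-t')\psi(t')\,dt'$ is linear in $u_0$, belongs to $G^s$, and is supported in $[0,T]$. By \eqref{Wb},
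\[
\|h\|_{L^\infty}\le CT^{-60}\exp\big((K_*+\varepsilon)T^{-1/4}\big)\|u_0\|_{L^2}.
\]
Since $\varepsilon$ is arbitrary, this proves (i).
\end{proof}

\begin{proposition}\label{cutup}
We have $\limsup_{T\to0^+}T^{1/4}\log\mathcal C_{\rm cut}(T)\le K_0$.
\end{proposition}

\begin{proof}
Let $0<\varepsilon<1$, $1<s<2$ and $T'=(1-\varepsilon)T$. Take $F$ from Lemma \ref{mult}, with $a=0$ and time $T'$. By the Paley--Wiener theorem,
\[
\widehat\chi(\zeta):=e^{(T-T'/2)\zeta}F(\zeta)=\int e^{\zeta t}\chi(t)\,dt
\]
for a real function $\chi\in G^s(\R)$ supported in $[\varepsilon T,T]$, with integral $1$. So $\phi(t)=\int_t^\infty\chi$ is a cut-off for time $T$.

For $\zeta\in i\R$ and $\eta\in\Upsilon$ we have $r(\eta-\zeta)\ge r(\zeta)-C$. On the bounded part of $\Upsilon$ this follows from the uniform continuity of $r$. On the rays, $r(\lambda\eta-\zeta)$ is nondecreasing in $\lambda\ge0$, because $|\arg(\eta(\lambda\eta-\zeta)^{-4/5})|\le\pi/10+2\pi/5=\pi/2$. Since $F$ is even, \eqref{FB} gives
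\begin{equation}\label{chi}
e^{r(\zeta)}|\widehat\chi(\zeta-\eta)|\le C\exp\big((K_0+\varepsilon)T'^{-1/4}-\varepsilon T\re\eta-|T'^2(\eta-\zeta)|^{1/s}\big).
\end{equation}

Define
\begin{align*}
W_\eta(x,t)&=\frac1{2\pi i}\int_{i\R}e^{-\zeta t}\,\widehat\chi(\zeta-\eta)E(x,\zeta)\bc(\eta)\,d\zeta,\\
u(\cdot,t)&=S(t)u_0-\frac1{2\pi i}\int_\Upsilon\int_0^te^{-\eta(t-t')}W_\eta(\cdot,t')\,dt'\,d\eta .
\end{align*}
By \eqref{chi}, these integrals converge with all their derivatives. As in the previous proof, $W_\eta$ is a solution supported in $\varepsilon T\le t\le T$. Its flat outputs are $e^{-\eta t}\chi(t)\bc(\eta)$. By \eqref{rep}, the flat outputs of $u$ are $\phi(t)\,\mathcal YS(t)u_0$. Holmgren's theorem identifies $u$ with the solution of \cite{CS}, so its control is $h_\phi[u_0]$.

Finally, $|M(\zeta)|\le C\jb\zeta e^{r(\zeta)}$ on $i\R$. Together with \eqref{cest} and \eqref{chi}, this bounds the control by $C_\varepsilon T^{-C}\exp((K_0+\varepsilon)T'^{-1/4})\|u_0\|_{L^2}$. Let $T\to0$ and then $\varepsilon\to0$.
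\end{proof}

\section{Lower bounds for the cost}\label{sec3}
We now turn an arbitrary null control into a subharmonic function of $w$, which we compare with $U_a$.

\subsection{Auxiliary results}
Fix an eigenfunction $v_1$, with $\cA v_1=\zeta_1v_1$. Put $\bc_1=\mathcal Yv_1$, which is nonzero by the uniqueness in \eqref{cauchy}. We write $\widehat f(\zeta)=\int_0^Te^{\zeta t}f(t)\,dt$.

\begin{lemma}\label{laplace}
Suppose that $h\in L^2(0,T)^2$ steers $u_0$ to zero in time $T$. Then $\widehat u$ is an entire function with values in $H^5(-1,0)$. It solves $(\cP-\zeta)\widehat u=u_0$, with the three homogeneous conditions at $0$ and the boundary values $\widehat h$ at $-1$.

If $u_0=v_1$, the entire function $\bk(\zeta)=\bc_1+(\zeta-\zeta_1)\mathcal Y\widehat u(\zeta)$ satisfies
\begin{equation}\label{kprop}
\bk(\zeta_1)=\bc_1,\qquad M\bk=(\zeta-\zeta_1)\widehat h,\qquad|\bk(\zeta)|\le C_{T,h}\jb\zeta^3e^{T(\re\zeta)_+}.
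\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal Lh$ be the polynomial in $x$ of degree at most four with the five boundary values prescribed in \eqref{sys}. By definition, $u\in C([0,T];D(\cA^*)')$ is the mild solution of $u_t+\cA(u-\mathcal Lh)+\cP\mathcal Lh=0$, with $\cA$ extended by duality. Integrating against $e^{\zeta t}$ and using $u(T)=0$ gives
\[
\widehat u-\mathcal L\widehat h=\cA^{-1}\big(\zeta\widehat u+u_0-\cP\mathcal L\widehat h\big).
\]
Applied twice, this identity shows first that $\widehat u\in L^2$ and then that $\widehat u-\mathcal L\widehat h\in D$. It also gives $\|\widehat u\|_{H^5}=O(\jb\zeta^2e^{T(\re\zeta)_+})$. If $u_0=v_1$, then $v_1+(\zeta-\zeta_1)\widehat u$ solves \eqref{cauchy} with flat outputs $\bk(\zeta)$. This proves \eqref{kprop}.
\end{proof}

The following lemma measures the obstruction caused by the branch cut of $\mu$. Up to a small error, the logarithms of $|\alpha+\mu\beta|$ and $|(\alpha,\beta)|$ are the two sheets of one subharmonic function.

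\begin{lemma}\label{glue}
There is a constant $C$ with the following property. If $\bk=(\alpha,\beta)\not\equiv0$ is entire and real on $\R$, then there is a subharmonic function $V$ on $\C$ such that
\begin{align*}
V(w)&\le\log|\bk(w^2)|+C\jb w^{1/5}&&\text{for all }w,\\
V(w)&\le\log|\alpha(w^2)+m(w)\beta(w^2)|+C\jb w^{1/5}&&\text{for }\re w\ge0,\\
V(w)&\ge\log|\bk(w^2)|&&\text{for }\re w\le-\varepsilon_0\jb w .
\end{align*}
\end{lemma}

\begin{proof}
The function $R(w)=\alpha(w^2)+m(w)\beta(w^2)$ is holomorphic for $\re w>-2\varepsilon_0\jb w$. For $w\in i\R$ the numbers $\alpha(w^2)$ and $\beta(w^2)$ are real, so $|\beta\im m|\le|R|$ and $|\alpha|\le|R|+|m\beta|$. Lemma \ref{root} then provides $C_1\ge1/\varepsilon_0$, independent of $\bk$, such that
\begin{equation}\label{compare}
\begin{aligned}
|w\,\bk(w^2)|&\le C_1\jb w|R(w)|&&\text{if }\re w=0,\\
|R(w)|&\le C_1\jb w|w\,\bk(w^2)|&&\text{if }\re w=-\varepsilon_0\jb w .
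\end{aligned}
\end{equation}

Choose a smooth $\chi:\R\to[-1,1]$ equal to $-1$ on $[0,\infty)$ and to $1$ on $(-\infty,-\varepsilon_0]$. Put $p(w)=\chi(\re w/\jb w)\log(C_1\jb w)$. Then $|\Delta p|\le C\jb w^{-2}\log(2\jb w)$, while $\Delta\jb w^{1/5}\ge c\jb w^{-9/5}$. For a large constant $C_2$, both
\[
V_1=\log|R|+C_2\jb w^{1/5}\qquad\text{and}\qquad V_2=\log|w\,\bk(w^2)|+p+C_2\jb w^{1/5}
\]
are therefore subharmonic where they are defined.

By \eqref{compare}, $V_2\le V_1$ on $i\R$ and $V_1\le V_2$ on the curve $\re w=-\varepsilon_0\jb w$. Let $V=V_1$ for $\re w\ge0$, let $V=V_2$ for $\re w\le-\varepsilon_0\jb w$, and let $V=\max(V_1,V_2)$ in between. The gluing theorem \cite[Theorem 2.4.5]{Ra} shows that $V$ is subharmonic. The three bounds follow from its definition.
\end{proof}

\begin{lemma}\label{PL}
Let $(a,\kappa)$ be $(a_*,\vartheta)$ or $(0,1)$, and let $L,T>0$ and $V_0\in\R$. Let $V$ be subharmonic on $\C$, with $V(w)\le T(\re w^2)_++O(|w|)$ at infinity. Suppose that
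\[
V(w)\le V_0-Lr(w^2),\qquad V(-w)\le V_0-\kappa Lr(w^2)\qquad\text{for }|\arg w|=\pi/4 .
\]
Then, for all $w\in\C$,
\begin{equation}\label{PL1}
V(w)\le V_0+T\re w^2+L^{5/4}T^{-1/4}\big[U_a\big((T/L)^{5/8}w\big)-K(a)\big].
\end{equation}
In particular,
\begin{equation}\label{PL2}
V(w)\le V_0-K(a)L^{5/4}T^{-1/4}+T|w|^2+CL|w|^{2/5}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be the left side of \eqref{PL1} minus the right side. By Proposition \ref{extremal}, $Z$ is subharmonic off the four dilated slits, nonpositive on them, and at most $O(|w|)$ at infinity. Being upper semicontinuous, it is bounded above on the four full rays containing the slits. The Phragm\'en--Lindel\"of principle in the four quadrants between these rays shows that $Z$ is bounded above on $\C$.

Thus $Z_+$ is a bounded subharmonic function on $\C$ which vanishes on the slits. It is therefore zero, which is \eqref{PL1}. Estimate \eqref{PL2} follows from Proposition \ref{extremal}(a).
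\end{proof}

\subsection{Optimality of the constants}
We finish the proofs of both theorems. Throughout, $w_1=-\sqrt{\zeta_1}$.

\begin{proof}[Proof of Theorem \ref{main1}(ii)]
Let $h$ steer $v_1$ to zero, and let $\bk$ be given by Lemma \ref{laplace}. Write $\bk=\bk^1+i\bk^2$, where
\[
\bk^1(\zeta)=\tfrac12\big(\bk(\zeta)+\overline{\bk(\bar\zeta)}\big),\qquad\bk^2(\zeta)=\tfrac1{2i}\big(\bk(\zeta)-\overline{\bk(\bar\zeta)}\big)
\]
are entire and real on $\R$. One of them, say $\bk^j$, satisfies $|\bk^j(\zeta_1)|\ge|\bc_1|/2$. It obeys the growth bound in \eqref{kprop}. Since $M$ is real, we also have $|M\bk^j|\le C\jb\zeta\|h\|_{L^2}$ on $i\R$. By \eqref{Mlow},
\begin{equation}\label{axis}
e^{r(\zeta)}|R_\zeta\bk^j(\zeta)|+e^{\vartheta r(\zeta)}|\bk^j(\zeta)|\le C\jb\zeta^2\|h\|_{L^2}\qquad(\zeta\in i\R).
\end{equation}

Apply Lemma \ref{glue} to $\bk^j$, and fix $0<L<1$. On the four rays, $\jb w^{1/5}$ and $\log\jb w$ are $o(|w|^{2/5})$. So \eqref{axis} shows that $V$ satisfies the assumptions of Lemma \ref{PL} with $(a,\kappa)=(a_*,\vartheta)$ and $V_0=\log\|h\|_{L^2}+C_L$.

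Since $\re\zeta_1>1$, we have $\re w_1\le-\jb{w_1}/2$, and hence $V(w_1)\ge\log(|\bc_1|/2)$. Evaluating \eqref{PL2} at $w_1$ gives
\[
\log\|h\|_{L^2}\ge K_*L^{5/4}T^{-1/4}-C_L .
\]
Taking $L$ close to $1$ proves (ii). Together with (i), this gives the limit in Theorem \ref{main1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
\emph{Cut-off controls.} Let $h=h_\phi[v_1]$, for any cut-off $\phi$. The flat outputs of the controlled solution are $\phi(t)e^{-\zeta_1t}\bc_1$. Hence $\bk=f\bc_1$ in Lemma \ref{laplace}, where $f$ is a scalar entire function with $f(\zeta_1)=1$.

Since $\mu(\zeta)\to\infty$ and $\bc_1\neq0$, we have $|R_\zeta\bc_1|\ge c$ for large $\zeta\in i\R$. Thus \eqref{Mlow} and \eqref{kprop} give
\[
|f(\zeta)|\le C\jb\zeta^2e^{-r(\zeta)}\|h\|_{L^2}\qquad(\zeta\in i\R),
\]
with $C$ independent of $\phi$. Apply Lemma \ref{PL} to $V(w)=\log|f(w^2)|$, with $(a,\kappa)=(0,1)$ and $L<1$, and evaluate at $w_1$. We obtain $\log\|h\|_{L^2}\ge K_0L^{5/4}T^{-1/4}-C_L$. With Proposition \ref{cutup}, this proves that $T^{1/4}\log\mathcal C_{\rm cut}(T)\to K_0$.

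\emph{The strict inequality.} Apply \eqref{PL1} with $(a,\kappa)=(a_*,\vartheta)$, $L=T=1$, $V=U_0+\re w^2$ and $V_0=K_0$. It shows that
\[
Z=(U_0-K_0)-(U_{a_*}-K_*)\le0\quad\text{on }\C .
\]
The function $Z$ is continuous, and it is subharmonic in the connected domain $\Omega$ associated with $a_*$. For $w\in\Lambda_-$, Proposition \ref{extremal}(b) gives $Z(-w)\le-(1-\vartheta)r(w^2)<0$. So $Z$ does not vanish identically in $\Omega$. By the strong maximum principle, $Z(0)=K_*-K_0<0$.

\emph{One control.} Put $\mathbf v(\zeta)=\operatorname{adj}(M(\zeta))\be$. Suppose first that $\mathbf v(\zeta_0)=0$ for some $\zeta_0$. Then the range of $M(\zeta_0)$ lies in $\C\be$. Choose $\mathbf f\notin\C\be$ and take $u_0=(\cP-\zeta_0)\mathcal L\mathbf f$. If $h_0\be$ steered $u_0$ to zero, then by Lemma \ref{laplace} the function $\widehat u(\zeta_0)-\mathcal L\mathbf f$ would solve \eqref{cauchy} for some $\bk$. Its boundary values $\widehat h_0(\zeta_0)\be-\mathbf f$ would lie in $\C\be$, which is false. In this case $\mathcal C_{\be}(T)=\infty$ for all $T$.

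Suppose now that $\mathbf v$ never vanishes, and let $h=h_0\be$ steer $v_1$ to zero. By \eqref{kprop},
\[
\bk=f\,\mathbf v,\qquad\text{where}\quad f=\frac{(\zeta-\zeta_1)\widehat h_0}{\det M}.
\]
Hence $f$ is entire, and $|f(\zeta_1)|=|\bc_1|/|\mathbf v(\zeta_1)|$.

The function $\det M$ has order at most $1/5$. By the minimum modulus theorem, $|\det M|\ge e^{-|\zeta|^{1/4}}$ for large $\zeta$ outside a family of discs whose radii have a finite sum. The maximum principle then gives $\log|f|\le T(\re\zeta)_++O(|\zeta|^{1/2})$ at infinity. On the imaginary axis, \eqref{det} gives
\[
|f(\zeta)|\le C\jb\zeta^3e^{-(1+\vartheta)r(\zeta)}\|h\|_{L^2}.
\]
Apply Lemma \ref{PL} to $\log|f(w^2)|$, with $(a,\kappa)=(0,1)$ and $L<1+\vartheta$, and evaluate at $w_1$. We get $\log\|h\|_{L^2}\ge K_0L^{5/4}T^{-1/4}-C_{L,\be}$. Letting $T\to0$ and then $L\to1+\vartheta$ completes the proof.
\end{proof}

\end{document}
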